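\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\oW}{\overline W}

\title{Sharp dimension-free weak error for diffusion models\\ and minimax scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of a diffusion model against test functions with bounded value, gradient and Laplacian. De Bortoli, Elie, Kazeykina, Ren and Zhang showed that the statistical error in this setting is dimension-free. Their score and discretization errors, however, are exponential in the Lipschitz constant of the network. Their discretization error, of order $K^{-1/2}$ for $K$ steps, also contains a Fisher information that grows with the dimension. We remove both dependences. First, the score error is weighted by the noise level at which it is made, up to a quadratic remainder. Second, for $N$ data points in the unit ball of any dimension, the DDPM sampler with an explicit schedule has discretization error
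\[
O\big(\min\{K^{-2/3},\ \sqrt{\log N}/K\}\big),
\]
with a universal constant. Third, no schedule achieves a better worst-case rate. In particular, the weak order of this sampler, uniformly over data and dimension, is exactly $2/3$.
\end{abstract}

\section{Introduction}

A score-based diffusion model corrupts the data with noise, learns the score of the corrupted law, and samples by approximating the reversed dynamics \cite{Ho,Song}. Its output differs from the data law $m_0$ for several reasons. Only $N$ data points are available, and the score is learned with an error $\epsilon$. The dynamics are also started at a finite time $T$, stopped at a time $\delta>0$, and simulated in $K$ steps.

De Bortoli, Elie, Kazeykina, Ren and Zhang \cite{DB} measure this difference through smooth test functionals. In continuous time, their mean square error is of order $N^{-1}+e^{-2\rho T}+C_T\epsilon^2+\delta^2$, where $\rho$ is the mixing rate of the forward process. Discretization adds a term of order $C_T\,\mathcal I(m^N_\delta|m^*)/K$. Here $\mathcal I(m^N_\delta|m^*)$ is the Fisher information of the noised sample relative to the invariant law. Minimizing this term leads them to the flow matching schedule.

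The term $1/N$ is free of the dimension, but the others are less satisfactory. The network is assumed $L$-Lipschitz, and $C_T$ is exponential in $LT$. The Fisher information is at least $c(d-N)/\delta$, as one sees in the directions orthogonal to the data. Finally, a schedule that minimizes an upper bound need not minimize the error.

This paper addresses these three points. In continuous time, we drop the Lipschitz assumption and the factor $C_T$. We also show that a score error $\epsilon$ made at noise levels below $\sigma$ costs only $\sigma\epsilon+\epsilon^2$, where Girsanov's theorem and Pinsker's inequality give $\epsilon$.

Our main result concerns the standard DDPM discretization. For data in the unit ball and exact empirical scores, we obtain the mean square error
\[
C\Big(\frac1N+\min\Big\{K^{-4/3},\ \frac{\min\{d,\log N\}}{K^2}\Big\}\Big),
\]
with $C$ universal. Initialization and early stopping are included. The best total variation estimates we know for this sampler \cite{AB,LY} lead to $\min\{K^{-1},\min\{d,\log N\}^2/K^2\}$ in place of the second term, up to logarithms.

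We then prove a matching lower bound, in the worst case over data and dimension, for \emph{every} schedule. The optimal rate is attained by placing the logarithms of the signal-to-noise ratios at quantiles of a Laplace law. The flow matching schedule does not attain it.

\section{Background}

Let $m_0^N$ be the empirical measure of $N\ge3$ independent samples from $m_0\in\mathcal P_2(\R^d)$. When $m_0$ has compact support we also allow $N=\infty$, meaning $m_0^\infty=m_0$. The forward process is $dX_t=b(X_t)dt+dW_t$, and $m_t^N$ is its law when $X_0\sim m_0^N$. Given a learned score $S$ and $\alpha>0$, the continuous-time sampler is
\begin{equation}\label{eq:sde}
d\overleftarrow X_u=\Big(-b+\frac{1+\alpha^2}2S_{T-u}\Big)(\overleftarrow X_u)\,du+\alpha\,dW_u,\qquad \overleftarrow X_0\sim\mu_0 .
\end{equation}
We write $\mu_u$ for its law.

Throughout, $C,c>0$ are universal constants, $\xi$ is a standard Gaussian vector, and $H(\cdot|\cdot)$ is relative entropy. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. For $\varphi\in C^2(\R^d)$ put
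\[
\|\varphi\|_*=\max\{\|\varphi\|_\infty,\|\nabla\varphi\|_\infty,\|\Delta\varphi\|_\infty\},\qquad
\dd(\mu,\nu)=\sup_{\|\varphi\|_*\le1}|\langle\varphi,\mu-\nu\rangle|.
\]
These are the test functions of \cite{DB}. Up to normalization, their nonlinear functionals satisfy the next condition.

\begin{assumption}\label{a:G}
The linear derivatives of $G:\mathcal P_2\to\R$ satisfy $\|\frac{\delta G}{\delta m}(m,\cdot)\|_*\le1$ and $|\frac{\delta^2G}{\delta m^2}|\le1$.
\end{assumption}

\begin{lemma}\label{l:G}
Under Assumption \ref{a:G}, any $\mu\in\mathcal P_2$, possibly depending on the sample, satisfies
\[
\E|G(\mu)-G(m_0)|^2\le 2\,\E\,\dd(\mu,m_0^N)^2+12/N .
\]
\end{lemma}

The term $1/N$ is known \cite{DLR,DB}; a short proof is in the Appendix. It remains to bound $\dd(\mu,m_0^N)$ for a fixed sample.

\section{Main results}

For a nonincreasing function $\kappa:[0,1]\to[0,\infty]$, define
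\[
\Psi(\kappa)=\int_0^1\sqrt{\kappa(\sigma)}\,d\sigma+\kappa(0).
\]
Below, $\kappa(\sigma)$ will be the loss accumulated while the noise level exceeds $\sigma$. The map $\Psi$ is subadditive, and $\Psi(a\kappa)\le a\Psi(\kappa)$ for $a\ge1$.

\subsection{Continuous-time model}

\begin{assumption}\label{a:S}
The drift $b$ is Lipschitz. The score $S$ is measurable and has at most linear growth in $x$, uniformly on $[\delta,T]$.
\end{assumption}

The growth condition makes \eqref{eq:sde} well posed in law, and its constant does not enter the bound. Put $B=\sup_{t\le1}\|b\|_{L^2(m_t^N)}$. When $b(x)=-x$, take instead $B=(\int|x|^2dm_0^N)^{1/2}$.

\begin{theorem}\label{t:cont}
Let $0<\delta\le1\le T$ and $\alpha>0$, and set
\[
\epsilon^2(\sigma)=H(m_T^N|\mu_0)+\int_{\delta\vee\sigma^2}^T\int|\nabla\log m_t^N-S_t|^2\,dm_t^N\,dt .
\]
Under Assumption \ref{a:S},
\[
\dd(\mu_{T-\delta},m_0^N)\le C(\alpha+\alpha^{-1})^2(1+B)\big(\delta+\Psi(\epsilon^2)\big).
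\]
\end{theorem}

\begin{remark}
For $b(x)=-x$ and $\mu_0=\mathcal N(0,\frac{1-e^{-2T}}2I)$, convexity gives $H(m_T^N|\mu_0)\le B^2/(e^{2T}-1)$. The dimension then appears nowhere.

We always have $1\wedge\Psi(\epsilon^2)\le2\epsilon(0)$, so Lemma \ref{l:G} gives a bound of the form in \cite{DB} without $C_T$. The gain can be larger. If a total loss $\epsilon^2$ is incurred at times $t\le\sigma^2$, then $\Psi\le\sigma\epsilon+\epsilon^2$. The weight $\sigma$ is the right one: for the stationary Ornstein--Uhlenbeck process, adding the constant $\epsilon/\sigma$ to the score on $[\sigma^2/2,\sigma^2]$ translates the output by order $\sigma\epsilon$.
\end{remark}

\subsection{Discrete-time model and optimal scheduling}

From now on $b(x)=-x$ and $\alpha=1$. Write $\nu=m_0^N$ and $R^4=\int|x|^4d\nu$. We use the signal-to-noise ratio $\gamma=2/(e^{2t}-1)$ as time and $Y=\gamma e^tX_t$ as state. The reversed process becomes
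\[
Y_\gamma=\gamma X+W_\gamma,\qquad X\sim\nu .
\]
Its drift is the denoiser $D_\gamma(y)=\E[X|Y_\gamma=y]$. By Tweedie's formula, a learned score defines a learned denoiser $\widehat D$, and $|\nabla\log m_t^N-S_t|^2|dt|=|D_\gamma-\widehat D_\gamma|^2|d\gamma|$.

A \emph{schedule} is a sequence $0=\gamma_0<\dots<\gamma_K$, with steps $h_k=\gamma_{k+1}-\gamma_k$. Given measurable maps $\widehat D_k$, the DDPM sampler \cite{Ho} is
\begin{equation}\label{eq:ddpm}
\widehat Y_0=0,\qquad \widehat Y_{k+1}=\widehat Y_k+h_k\widehat D_k(\widehat Y_k)+\sqrt{h_k}\,\xi_k,\qquad \widehat\mu=\mathrm{Law}(\widehat Y_K/\gamma_K).
\end{equation}
It freezes the denoiser during each step, whereas the scheme of \cite{DB} freezes $\nabla\log(m_t^N/m^*)$. Both use one network evaluation per step.

Fix any $\Lambda\in[\min\{d,\log N\},\infty]$ and put $\cJ(\gamma)=\min\{\Lambda,\ R^2\gamma+R\sqrt\gamma\}$. For $j\in\mathbb Z$, let $\eta_j$ be the largest value of $h_k/\gamma_k$ with $2^j\le\gamma_k<2^{j+1}$, or $0$ if there is no such step. Define
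\[
\epsilon^2(\sigma)=\sum_{k<K:\ \gamma_k\le\sigma^{-2}}h_k\,\E|(\widehat D_k-D_{\gamma_k})(Y_{\gamma_k})|^2,\qquad
\kappa(\sigma)=R^2\gamma_1+\sum_{j:\ 2^j\le\sigma^{-2}}\eta_j^2\,\cJ(2^j)^2 .
\]

\begin{theorem}\label{t:disc}
If $\gamma_{k+1}\le64\gamma_k$ for all $k\ge1$, then
\[
\dd(\widehat\mu,m_0^N)\le C\big(\gamma_K^{-1}+\Psi(\kappa)+\Psi(\epsilon^2)\big).
\]
\end{theorem}

\begin{corollary}\label{c:rate}
Let $K\ge3$, $\tau=\min\{K^{2/3},\Lambda\}$ and $\bar u=1-\frac12(\tau^{3/2}/K)^{1/4}$. Take
\begin{equation}\label{eq:sched}
\gamma_k=\gamma^*(k\bar u/K),\qquad
\gamma^*(u)=\begin{cases}\tau(2u)^4,&u\le1/2,\\ \tau(2-2u)^{-4},&u\ge1/2.\end{cases}
\end{equation}
Then
\[
\dd(\widehat\mu,m_0^N)\le C(1+R^4)\min\{K^{-2/3},\sqrt\Lambda/K\}+C\Psi(\epsilon^2).
\]
If moreover $\int|x|^8dm_0\le1$ and $G$ satisfies Assumption \ref{a:G}, then
\[
\E|G(\widehat\mu)-G(m_0)|^2\le C\Big(\frac1N+\min\Big\{K^{-4/3},\frac{\Lambda}{K^2}\Big\}+\E\big(1\wedge\Psi(\epsilon^2)\big)^2\Big).
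\]
\end{corollary}

Data of another size are covered by rescaling, or directly by Theorem \ref{t:disc}.

To state the converse, fix a schedule and use exact denoisers. Let $\cE_N$ be the supremum of $\dd(\widehat\mu,\nu)$ over all dimensions and all empirical measures $\nu$ of at most $N$ points in the closed unit ball, repetitions allowed.

\begin{theorem}\label{t:low}
For $K\ge1$ and $3\le N\le\infty$, every schedule with $K$ steps satisfies
\[
\cE_N\ge c\min\{K^{-2/3},\sqrt{\log N}/K\}.
\]
\end{theorem}

Together with Corollary \ref{c:rate} for $\Lambda=\log N$, this gives
\[
\inf_{\text{schedules}}\cE_N\asymp\min\{K^{-2/3},\sqrt{\log N}/K\},
\]
with universal constants.

\section{Discussion on the optimal scheduler}

The optimality of \eqref{eq:sched} follows from the results above. The following informal computation explains its shape. Put $x=\log(\gamma/\tau)$. A dyadic band around $\gamma\ge1$ contributes about $\eta\min\{\gamma,\tau\}/\sqrt\gamma=\eta\sqrt\tau e^{-|x|/2}$ to $\Psi(\kappa)$. If the grid has density $p$ in the variable $x$, then $\eta\approx1/(Kp)$. We should therefore minimize $\int e^{-|x|/2}p(x)^{-1}dx$ over probability densities. By Cauchy--Schwarz the minimizer is $p\propto e^{-|x|/4}$, whose quantile function is $\log(\gamma^*/\tau)$. Laplace laws for the log signal-to-noise ratio were proposed on empirical grounds, for training, in \cite{Hang}.

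The scheduler of \cite{DB}, derived for their scheme, makes $a=e^{-t}=(\gamma/(2+\gamma))^{1/2}$ equally spaced. Used in \eqref{eq:ddpm}, it loses a power of $K$ already for three data points, where \eqref{eq:sched} gives $\cE_3\le C/K$.

\begin{proposition}\label{p:fm}
If $a_k=(\gamma_k/(2+\gamma_k))^{1/2}$, $1\le k\le K$, are equally spaced and $a_1\le1/2$, then $\cE_3\ge cK^{-2/3}$, whatever the value of $\gamma_K$.
\end{proposition}

The proof is at the end of Section \ref{s:low}.

\section{Related works}

\paragraph{State-of-the-art results.}
Relative entropy bounds linear in $d$ were obtained in \cite{Benton,CDG}. Up to logarithms, the rate is $d/K$ in total variation \cite{LY} and $d^2/K^2$ in relative entropy \cite{JZ,JZL}. The ambient dimension has been replaced by an intrinsic dimension \cite{LHC}, by a power of the logarithm of the number of mixture components \cite{LCW}, and by an entropy \cite{ABZ}.

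Closest to us, Aghapour and Bayraktar \cite{AB} give a total variation bound that is linear in the step size and in a mutual information $I$. For our data, $I\le\min\{\gamma_K/2,\log N\}$. Adding the stopping bias $1/\gamma_K$ to a bound of size $I/K$ yields $\min\{K^{-1/2},(\log N)/K\}$. Corollary \ref{c:rate} improves both terms. Samplers with rejection steps or adaptive grids reach high accuracy with far fewer evaluations \cite{CCDR,CC}, and Theorem \ref{t:low} does not apply to them.

\paragraph{Convergence in other modes.}
For a fixed smooth problem, the Euler scheme has weak order one \cite{TT}; see \cite{HMP} for diffusion models. Theorem \ref{t:low} shows that this order cannot be uniform in the dimension. Integral probability metrics are studied in \cite{MZK}, and Wasserstein rates under Lipschitz-type conditions in \cite{Koike}. Weighting dyadic score errors by the noise level is an idea of Oko, Akiyama and Suzuki \cite{OAS}, whose Wasserstein bound has dimension-dependent constants. Our Lemma \ref{l:chain} needs no control on the displacement of the learned process, and this makes the weighting dimension-free.

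\paragraph{Other theoretical analyses.}
We use stochastic localization \cite{Eldan,Benton} and the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. We compare DDPM with a probability flow step followed by fresh noise, an idea taken from \cite{JZ,JZL}. Our lower bound uses the abrupt collapse of the posterior on a large data set, studied in \cite{Biroli} and used for query lower bounds in \cite{XP}. Here the scores are exact, and the collapse is turned into a bias of the mean.

\section{Proof of Theorem \ref{t:cont}}

The first lemma is a multiscale form of a classical Hellinger inequality. Its $L^2$ norms are taken under $P$ only.

\begin{lemma}\label{l:chain}
Let $P,Q$ be probability measures and $\cF_0\subset\dots\subset\cF_n$ be $\sigma$-fields. Let $\kappa_j$ be the relative entropy $H(P|Q)$ on $\cF_j$. If $f=\sum_{j=0}^nf_j$ with $f_j$ bounded and $\cF_j$-measurable, then
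\[
|\E_Qf-\E_Pf|\le4\|f\|_\infty\kappa_n+\sqrt{10}\sum_{j=0}^n\sqrt{\kappa_j}\,\|f_j\|_{L^2(P)} .
\]
\end{lemma}

\begin{lemma}\label{l:smooth}
Let $\|\varphi\|_*\le1$, $0<\sigma_0\le1$ and $\psi(x)=\E\varphi(x+\sigma_0\xi)$. Then $\|\psi\|_*\le1$ and $\|\psi-\varphi\|_\infty\le\sigma_0^2/2$. Moreover,
\[
\|\xi\cdot\nabla\psi(x+\sigma\xi)\|_{L^2}\le3\qquad\text{for all }x\in\R^d\text{ and }0\le\sigma\le\sigma_0 .
\]
\end{lemma}

Both lemmas are proved in the Appendix. We also use that, for nonincreasing $\kappa$,
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}2^{-j}\sqrt{\kappa(2^{-j})}\le2\int_0^1\sqrt{\kappa(\sigma)}\,d\sigma .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:cont}]
Write $s_t=\nabla\log m_t^N$ and $a=\alpha+\alpha^{-1}$. We may assume $\epsilon(0)<\infty$. By linear growth, both $s$ and $v=b-s/2$ then belong to $L^2(dm_t^N\,dt)$ on $[\delta,T]$. Also $\partial_tm^N+\nabla\cdot(m^Nv)=0$.

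Under these conditions, Carlen's theorem \cite{Carlen} provides a process $(X_t)_{\delta\le t\le T}$ with marginals $m_t^N$, noise coefficient $\alpha$ and drift $v+\alpha^2s/2$, whose time reversal has drift $-v+\alpha^2s/2$. The latter drift equals $-b+\frac{1+\alpha^2}2s$. Let $P$ be the law of $X$, and $Q$ the law of $(\overleftarrow X_{T-t})$ from \eqref{eq:sde}. Put $t_j=4^{-j}\vee\delta$ and $\cF_j=\sigma(X_t:t\ge t_j)$. Girsanov's formula gives
\[
\kappa_j\le a^2\epsilon^2(2^{-j}).
\]

Fix $\|\varphi\|_*\le1$ and $t\le1$, and take $\psi$ from Lemma \ref{l:smooth} with $\sigma_0^2=t$. For $r\le t$ we have
\begin{equation}\label{eq:drift}
\|b\cdot\nabla\psi+\tfrac12\Delta\psi\|_{L^2(m_r^N)}\le B+4 .
\end{equation}
For general $b$ this is immediate. For $b(x)=-x$, note that $m_r^N$ is the law of $e^{-r}X_0+\sigma\xi$ with $\sigma\le\sigma_0$, and apply Lemma \ref{l:smooth}.

Let $\delta\le t'<t$ and $I=\psi(X_t)-\psi(X_{t'})$. It\^o's formula in the two directions of time gives
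\begin{align*}
I&=\int_{t'}^t\Big(b\cdot\nabla\psi+\frac{\alpha^2-1}2s\cdot\nabla\psi+\frac{\alpha^2}2\Delta\psi\Big)dr+\alpha M,\\
-I&=\int_{t'}^t\Big(-b\cdot\nabla\psi+\frac{\alpha^2+1}2s\cdot\nabla\psi+\frac{\alpha^2}2\Delta\psi\Big)dr+\alpha M'.
\end{align*}
The stochastic integrals $M,M'$ have $L^2(P)$ norm at most $\sqrt t$. Eliminating the score,
\[
I=\int_{t'}^t\big(b\cdot\nabla\psi+\tfrac12\Delta\psi\big)dr+\frac{(\alpha^2+1)M-(\alpha^2-1)M'}{2\alpha}.
\]
Hence $\|\varphi(X_t)-\varphi(X_{t'})\|_{L^2(P)}\le Ca(1+B)\sqrt t$.

Apply Lemma \ref{l:chain} with $f_0=\varphi(X_{t_0})$ and $f_j=\varphi(X_{t_j})-\varphi(X_{t_{j-1}})$, up to an index with $t_n=\delta$. By \eqref{eq:dyadic},
\[
|\langle\varphi,\mu_{T-\delta}-m_\delta^N\rangle|\le Ca^2(1+B)\Psi(\epsilon^2).
\]
Finally, \eqref{eq:drift} with $t=\delta$ and It\^o's formula for the forward process give $|\langle\varphi,m_\delta^N-m_0^N\rangle|\le(B+5)\delta$.
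\end{proof}

\section{Proof of Theorem \ref{t:disc}}

The law of $X$ given $Y_\gamma=y$ is
\[
\pi_\gamma(dx)=Z_\gamma(y)^{-1}e^{x\cdot y-\gamma|x|^2/2}\,\nu(dx).
\]
Here $Z_\gamma(Y_\gamma)$ is the density of the law of $Y$ on $[0,\gamma]$ with respect to Wiener measure. Let $\Sigma_\gamma$ be the covariance of $\pi_\gamma$. The innovation $\oW=Y-\int D\,d\gamma$ is a Brownian motion, and the filtering equations read
\begin{equation}\label{eq:filter}
d\pi_\gamma(dx)=\pi_\gamma(dx)\,(x-D_\gamma)\cdot d\oW,\qquad dD_\gamma=\Sigma_\gamma\,d\oW .
\end{equation}
If $\nu=\sum_iw_i\delta_{x_i}$, the posterior weights satisfy
\begin{equation}\label{eq:bhatt}
\E\sqrt{\pi_i\pi_j}=\sqrt{w_iw_j}\,e^{-\gamma|x_i-x_j|^2/8}.
\end{equation}
Define $A_\gamma(y)=\Sigma_\gamma y/\gamma+\Sigma_\gamma D_\gamma-\mathrm{Cov}_{\pi_\gamma}(X,|X|^2)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:energy}
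For every $\Gamma>0$, $\displaystyle\int_\Gamma^{2\Gamma}\E|A_\gamma(Y_\gamma)|^2d\gamma\le C\cJ(\Gamma)^2/\Gamma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:disc}]
\textbf{Step 1: a chain with exact marginals.}
Fix $k\ge1$. For $0\le r\le h_k$ put $\lambda=1+r/\gamma_k$, $\theta=\lambda^2\gamma_k$ and $U_r=(\gamma_k+r)X+W_{\gamma_k}$. Then $\lambda U_r$ has the law of $Y_\theta$, and $\E[X|U_r=u]=D_\theta(\lambda u)$. This velocity field is bounded and Lipschitz, since $\nu$ has compact support. By uniqueness for the continuity equation, the flow
\[
\dot u_r=D_\theta(\lambda u_r)
\]
carries the law of $U_0$ to that of $U_r$. Call $T_k$ the map $u_0\mapsto u_{h_k}$.

Let $P$ be the law of the chain with $\widetilde Y_1\sim Y_{\gamma_1}$ and $\widetilde Y_{k+1}=T_k(\widetilde Y_k)+\sqrt{h_k}\xi_k$. Then $\widetilde Y_k\sim Y_{\gamma_k}$ for all $k$. Let $Q$ be the law of the chain \eqref{eq:ddpm}.

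\textbf{Step 2: relative entropy.}
We have $\nabla D=\Sigma$ and $\partial_\gamma D=-\frac12\mathrm{Cov}_\pi(X,|X|^2)$. Since $\dot\theta=2\lambda$, the chain rule gives $\ddot u_r=\lambda A_\theta(\lambda u_r)$. Also $\lambda\le64$ and $\theta\le\gamma_k+65h_k$. Taylor's formula and Cauchy--Schwarz yield
\[
e_k:=\frac1{h_k}\E\big|T_k(\widetilde Y_k)-\widetilde Y_k-h_kD_{\gamma_k}(\widetilde Y_k)\big|^2\le Ch_k^2\int_{\gamma_k}^{\gamma_k+65h_k}\E|A_\theta(Y_\theta)|^2d\theta .
\]
The steps starting in $[2^j,2^{j+1})$ have length at most $\bar h=2^{j+1}\eta_j$. Those whose range of integration contains a given $\theta$ lie in $[\theta-65\bar h,\theta+\bar h]$, so their squared lengths sum to at most $66\bar h^2$. All these ranges lie in $[2^j,2^{j+13}]$. Lemma \ref{l:energy} and $\cJ(2\Gamma)\le2\cJ(\Gamma)$ therefore give
\[
\sum_{2^j\le\gamma_k<2^{j+1}}e_k\le C\eta_j^2\cJ(2^j)^2 .
\]
For $k\ge1$, both transition kernels are Gaussian with covariance $h_kI$. Step $k$ thus contributes at most $e_k+h_k\E|(\widehat D_k-D_{\gamma_k})(Y_{\gamma_k})|^2$ to $H(P|Q)$. By convexity, the same holds for $k=0$ with $e_0=R^2\gamma_1$.

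For $j\ge0$, let $k_j$ be the first index with $\gamma_k>4^j$, or $K$ if there is none. Let $\cF_j$ be generated by the chain up to $k_j$. The entropy chain rule gives
\begin{equation}\label{eq:entropy}
\kappa_j\le C\kappa(2^{-j})+\epsilon^2(2^{-j}).
\end{equation}

\textbf{Step 3: increments under $P$.}
Put $z_k=\widetilde Y_k/\gamma_k$ and $\sigma_k=\gamma_k^{-1/2}$. We claim that, for $\|\varphi\|_*\le1$, $k<l$ and $\gamma_k\ge1$,
\begin{equation}\label{eq:incr}
\|\varphi(z_l)-\varphi(z_k)\|_{L^2(P)}\le C\sigma_k .
\end{equation}
It suffices to prove this for the function $\psi$ of Lemma \ref{l:smooth} with $\sigma_0=\sigma_k$. Split each step $i\in[k,l)$ into its flow part and its noise part.

During the flow, $z=u_r/(\gamma_i+r)$ has the law of $X+\sigma\xi$, where $\sigma=\theta^{-1/2}$. It solves
\[
dz/d\sigma=\E[\xi\,|\,X+\sigma\xi=z].
\]
Jensen's inequality and Lemma \ref{l:smooth} give $\|d\psi(z)/d\sigma\|_{L^2}\le3$. The parameter $\sigma$ decreases from $\sigma_i$ to $\sigma_{i+1}^2/\sigma_i$, hence by at most $2(\sigma_i-\sigma_{i+1})$. The flow parts together have $L^2$ norm at most $6\sigma_k$.

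The noise part adds a Gaussian vector of variance $v_i=h_i/\gamma_{i+1}^2\le\sigma_i^2-\sigma_{i+1}^2$ in each coordinate. Given the past, the resulting increment of $\psi$ has mean at most $v_i/2$ in absolute value. Its variance is at most $v_i$, by the Gaussian Poincar\'e inequality. The centered increments are orthogonal, so the noise parts together have norm at most $\sigma_k^2/2+\sigma_k$. This proves \eqref{eq:incr}.

\textbf{Step 4: conclusion.}
Apply Lemma \ref{l:chain} with $f_0=\varphi(z_{k_0})$ and $f_j=\varphi(z_{k_j})-\varphi(z_{k_{j-1}})$. By \eqref{eq:incr}, $\|f_j\|_{L^2(P)}\le C2^{-j}$. With \eqref{eq:entropy} and \eqref{eq:dyadic}, we obtain
\[
|\langle\varphi,\widehat\mu\rangle-\E\varphi(X+\sigma_K\xi)|\le C\Psi(\kappa)+C\Psi(\epsilon^2).
\]
It remains to add $|\E\varphi(X+\sigma_K\xi)-\E\varphi(X)|\le1/(2\gamma_K)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
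We have $\tau\ge1$, $\gamma_K=K/\sqrt\tau$ and $\gamma_1\le16\tau/K^4$. Moreover,
\[
(\log\gamma^*)'(u)=\frac4{\min\{u,1-u\}}=8\max\{\gamma^*/\tau,\tau/\gamma^*\}^{1/4}.
\]
On $[\bar u/K,\bar u]$, the denominator is at least the mesh $\bar u/K$, since $1-\bar u\ge\frac12K^{-1/4}\ge1/K$. It therefore varies by a factor at most $2$ on each step $k\ge1$. For these steps,
\[
\gamma_{k+1}/\gamma_k\le e^4<64,\qquad h_k/\gamma_k\le CK^{-1}\max\{\gamma_k/\tau,\tau/\gamma_k\}^{1/4}.
\]
The function $\kappa$ is at most $C(1+R^4)$ times its value for $R=1$, so take $R=1$. Either $\tau=\Lambda$ or $\gamma_K=\tau$. Hence $\cJ(\Gamma)\le2\min\{\Gamma,\tau\}$ for $1\le\Gamma\le\gamma_K$, while $\cJ(\Gamma)\le2\sqrt\Gamma$ for $\Gamma<1$. Summing geometric series gives
\[
\sqrt{\kappa(\sigma)}\le\frac CK\min\{\tau^{1/4}\sigma^{-3/2},\ \tau^{3/4}\sigma^{-1/2}\},\qquad
\kappa(0)\le\frac{C\tau^{3/2}\gamma_K^{1/2}}{K^2}=\frac{C\sqrt\tau}K\Big(\frac{\tau^{3/2}}K\Big)^{1/2}.
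\]
Splitting the integral at $\sigma=\tau^{-1/2}$, we get $\Psi(\kappa)\le C\sqrt\tau/K$. This proves the first claim. The second follows from Lemma \ref{l:G}, $\dd\le2$ and $\E R^8\le1$.
\end{proof}

\section{Proof of Theorem \ref{t:low}}\label{s:low}

Fix a schedule and write $\cE=\cE_N$. We may assume $\cE\le1/4$. Let $\bar k$ be the last index with $\gamma_k\le\gamma_K/2$, and put $\bar\gamma=\gamma_{\bar k}$. The next two lemmas are proved in the Appendix. The first uses data with two atoms.

\begin{lemma}\label{l:two}
We have $\cE\ge c/(1+\bar\gamma)$. For every $\Gamma\ge1$,
\[
\sum_{k<\bar k:\ \gamma_k\le\Gamma}\min\{1,h_k/\Gamma\}^2\le C\cE\sqrt\Gamma .
\]
\end{lemma}

The second uses $n$ orthogonal points of norm $r$ and one heavy point near the origin. Discretization near the rescaled time $2\log n$ shifts mass to the heavy point.

\begin{lemma}\label{l:window}
There are universal constants $h_*\in(0,1]$ and $n_0$ with the following property. Let $n_0\le n\le N/2$, $s=2\log n$, $r\in(0,1]$ and $\beta\in(0,1/4]$. Put $t_k=r^2\gamma_k$, and write $t^+=t_{k+1}$ for $t\in[t_k,t_{k+1})$. Suppose that $l\le\bar k$, that $(1-2\beta)t_l\ge s$, and that $t_{k+1}-t_k\le h_*$ for $k<l$. Then
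\[
\frac rs\int_{[0,t_l]\cap[s-\sqrt s,\,s+\sqrt s]}(t^+-t)\,dt\le C\cE+C\beta^{-1}e^{-\beta^2t_l/64}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:low}]
Put $\tau=\min\{K^{2/3},\frac12\log N\}$. Suppose that $\cE\le\varepsilon\sqrt\tau/K$ for a small universal $\varepsilon$. Then $\cE\le\varepsilon K^{-2/3}\le\varepsilon/\tau$, and Lemma \ref{l:two} gives $\bar\gamma>2K^{2/3}$.

The steps starting in $[0,1]$ cover this interval. Lemma \ref{l:two} with $\Gamma=1$ and Cauchy--Schwarz thus give $\cE\ge c/K$. Hence $\sqrt\tau\ge c/\varepsilon$, and both $\tau$ and $K$ are as large as we wish. Let $\Gamma_0=\max\{\tau,K^{1/3}\}$.

\textbf{Case 1: all steps starting in $[0,\Gamma_0]$ have length at most $h_*$.}
The interval $[\tau/4,\tau/2]$ contains $c\sqrt\tau$ disjoint windows $[s-\sqrt s,s+\sqrt s]$ with $s=2\log n$ and $n_0\le n\le N/2$. One of them contains at most $CK/\sqrt\tau$ grid points. By Cauchy--Schwarz, the integral of $t^+-t$ over this window is at least $c\tau^{3/2}/K$.

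Apply Lemma \ref{l:window} with $r=1$, $\beta=1/4$, and $l$ the first index with $\gamma_l>\Gamma_0$. We get $c\sqrt\tau/K\le C\cE+Ce^{-cK^{1/3}}$, which is impossible for small $\varepsilon$.

\textbf{Case 2: some step starting in $[0,\Gamma_0]$ is longer than $h_*$.}
If $\Gamma_0=K^{1/3}$, Lemma \ref{l:two} would bound the length of this step by $C\sqrt\varepsilon$. So $\Gamma_0=\tau$. Lemma \ref{l:two} with $\Gamma=2\tau$ shows that all steps starting in $[0,2\tau]$ have length at most $\tau^{3/4}$.

Among these steps choose $k$ maximizing $h_k(2\tau-\gamma_k)^8$, and put $w=2\tau-\gamma_k$. The maximum is at least $h_*\tau^8$, so
\[
h_k\ge2^{-8}h_*,\qquad w\ge c\tau^{29/32}.
\]
Let $l$ be the first index with $\gamma_l>\gamma_k+w/2$. By maximality, $h_i\le2^8h_k$ for $i<l$. Take
\[
r^2=2^{-8}h_*/h_k,\qquad \beta=w/(8\tau),\qquad n=\lfloor e^{t_k/2}\rfloor .
\]
Lemma \ref{l:two} with $\Gamma=1\vee\gamma_k$ gives $h_k\le C\tau^{-1/4}(1\vee\gamma_k)$. Since $h_k\ge2^{-8}h_*$, this forces $\gamma_k>1$ and $t_k\ge c\tau^{1/4}$. Thus $n_0\le n\le e^\tau\le N/2$ and $t_k-1\le s\le t_k$. Since $\tau\le\gamma_k+w/2\le2\tau$, we also have
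\[
(1-2\beta)t_l\ge t_k\ge s,\qquad \beta^2t_l\ge c\tau^{-3/16}\,r^2\tau\ge c\tau^{1/16}.
\]
Lemma \ref{l:window} applies, and its window contains step $k$, of rescaled length $2^{-8}h_*$. Its left side is therefore at least $cr/t_k=c/(r\gamma_k)\ge c/\tau$. We get $c/\tau\le C\varepsilon/\tau+C\tau e^{-c\tau^{1/16}}$, again impossible for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fm}]
We may assume that $\cE=\cE_3$ is small. Then $\bar\gamma\ge c/\cE$ is large, so $a_K\ge3/4$ and the spacing is at least $1/(4K)$. Since $d\gamma/da=\gamma^2/a^3\ge\gamma^2$, we get $\gamma_k^{-1}-\gamma_{k+1}^{-1}\ge1/(4K)$ for $k\ge1$. Hence $\bar\gamma\le4K$, and every step meeting $(\bar\gamma/2,\bar\gamma)$ has length at least $c\bar\gamma^2/K$. These steps have total length at least $\bar\gamma/2$. Lemma \ref{l:two} with $\Gamma=\bar\gamma$ gives $\cE\ge c\sqrt{\bar\gamma}/K\ge c/(K\sqrt\cE)$.
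\end{proof}

\section{Conclusion}

We have determined, up to universal constants, the worst-case weak discretization error of DDPM under the best schedule, as a function of the number of steps and the sample size. We have also shown that smooth test functions damp score errors made at small noise, with no regularity of the network.

Three questions are not settled here. Our argument needs $\alpha>0$, so it does not improve the case $\alpha=0$ of \cite{DB}. The lower bound uses dimensions that may be comparable to $N$, and we do not know whether the bound $\sqrt d/K$ is sharp. We also leave open the optimal weak error of samplers other than \eqref{eq:ddpm}.

\begin{thebibliography}{99}\small
\bibitem{AB} A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, revised version, 2026.
\bibitem{ABZ} A. Aghapour, E. Bayraktar and Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.
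\bibitem{Benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{Biroli} G. Biroli, T. Bonnaire, V. De Bortoli and M. M\'ezard. Dynamical regimes of diffusion models. Nature Communications 15, 2024.
\bibitem{Carlen} E. Carlen. Conservative diffusions. Comm. Math. Phys. 94, 1984.
\bibitem{CC} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{CDG} G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci. 7, 2025.
\bibitem{DB} V. De Bortoli, R. Elie, A. Kazeykina, Z. Ren and J. Zhang. Dimension-free error estimate for diffusion model and optimal scheduling. arXiv:2512.01820, 2025.
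\bibitem{DLR} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. Electron. J. Probab. 24, 2019.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
\bibitem{Hang} T. Hang, S. Gu et al. Improved noise schedule for diffusion training. arXiv:2407.03297, 2024.
\bibitem{Ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{HMP} S. Hurault, T. Moreau and G. Peyr\'e. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.
\bibitem{JZ} N. Jain and T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306, 2025.
\bibitem{JZL} Y. Jiao, Y. Zhou and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.
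\bibitem{Koike} Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.
\bibitem{LCW} G. Li, C. Cai and Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300, 2025.
\bibitem{LY} G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.
\bibitem{LHC} J. Liang, Z. Huang and Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982, 2025.
\bibitem{LZ} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque 157--158, 1988.
\bibitem{MZK} N. Mimikos-Stamatopoulos, B. Zhang and M. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. arXiv:2405.15754, 2024.
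\bibitem{OAS} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl. 8, 1990.
\bibitem{XP} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:G}}

Write $g=\delta G/\delta m$. The definition of the linear derivative gives $|G(\mu)-G(m_0^N)|\le\dd(\mu,m_0^N)$. Replacing one sample point changes $G(m_0^N)$ by at most $2/N$, so its variance is at most $2/N$ by the Efron--Stein inequality.

Let $x^1$ be the first sample point, $x'$ a fresh one, and $m^\lambda=\lambda m_0^N+(1-\lambda)m_0$. The bias of $G(m_0^N)$ equals $\int_0^1\E[g(m^\lambda,x^1)-g(m^\lambda,x')]d\lambda$. Exchange $x^1$ and $x'$ in the second term. The bound on the second derivative then shows that the bias is at most $2/N$ in absolute value. Hence $\E|G(m_0^N)-G(m_0)|^2\le6/N$. \qed

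\subsection{Proof of Lemma \ref{l:chain}}

Expectations without a subscript are under $P$. Let $L_j$ be the density on $\cF_j$ of the part of $Q$ that is absolutely continuous with respect to $P$. Put $L_{-1}=1$, with $\cF_{-1}$ trivial. Then $L$ and $V=L\wedge2$ are supermartingales, and
\[
\E(\sqrt{L_j}-1)^2+(1-\E L_j)=2\E(1-\sqrt{L_j})\le-\E\log L_j=\kappa_j .
\]
For $x\ge0$ we have $(x-2)_+\le2(\sqrt x-1)^2$ and $(x\wedge2-1)^2\le6(\sqrt x-1)^2$. Hence
\[
1-\E V_j\le2\kappa_j,\qquad \E(1-V_j)^2\le6\kappa_j .
\]
Write the Doob decomposition $V_j=1+M_j-A_j$. As $2-V$ is a nonnegative submartingale,
\[
\E(2-V_j)^2-\E(2-V_{j-1})^2\ge\E(M_j-M_{j-1})^2 .
\]
Summing gives $\E M_j^2\le\E(2-V_j)^2-1\le10\kappa_j$.

On $\cF_n$, the measure $Q-V_nP$ is nonnegative, with mass $\E A_n=1-\E V_n\le2\kappa_n$. Moreover,
\[
\E_Qf-\E f=\int f\,d(Q-V_nP)-\E[A_nf]+\sum_j\E[M_jf_j].
\]
The first two terms are each at most $2\|f\|_\infty\kappa_n$ in absolute value. Cauchy--Schwarz bounds the sum. \qed

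\subsection{Proof of Lemma \ref{l:smooth}}

The first two claims follow from the heat equation and the fact that convolution commutes with derivatives. We have $\nabla^2\psi(x)=\sigma_0^{-1}\E[\nabla\varphi(x+\sigma_0\xi)\xi^\top]$. Bessel's inequality, applied to each row, gives $|\nabla^2\psi|\le1/\sigma_0$. With derivatives evaluated at $x+\sigma\xi$, Gaussian integration by parts yields
\[
\E(\xi\cdot\nabla\psi-\sigma\Delta\psi)^2=\E|\nabla\psi|^2+\sigma^2\E|\nabla^2\psi|^2\le2 .
\]
So $\|\xi\cdot\nabla\psi\|_{L^2}\le1+\sqrt2$. \qed

\subsection{Proof of Lemma \ref{l:energy}}

Put $J_\gamma=H(\pi_\gamma|\nu)$, $V_\gamma=\operatorname{tr}\Sigma_\gamma$ and $q=\mathrm{Cov}_\pi(X,|X|^2)$. Differentiating in $y$ gives $\nabla J=\Sigma y-\gamma q/2$ and $\nabla V=q-2\Sigma D$. Hence
\[
A=\nabla J/\gamma-\nabla V/2 .
\]
By \eqref{eq:filter},
\[
dJ=\tfrac12V\,d\gamma+\nabla J\cdot d\oW,\qquad dV=-|\Sigma|^2d\gamma+\nabla V\cdot d\oW .
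\]
Compact support ensures all the integrability used below.

\textbf{Step 1: the denoising error.} We claim that
\begin{equation}\label{eq:fourth}
\|X-D_\gamma\|_{L^4}^2\le C\min\{R^2,\ d/\gamma,\ (\log N)/\gamma\}\le C\cJ(\gamma)/\gamma .
\end{equation}
The bound by $R^2$ is Jensen's inequality. For the bound by $d/\gamma$, write $X-D_\gamma=-\gamma^{-1/2}(\xi-\E[\xi|Y_\gamma])$ with $\xi=W_\gamma/\sqrt\gamma$. For the third bound (compare \cite{ABZ}), let $X'$ be a conditionally independent copy of $X$ given $Y_\gamma$. By \eqref{eq:bhatt}, $\mathbb P(|X-X'|>\rho)\le Ne^{-\gamma\rho^2/8}$. Integrate this tail and use $\|X-D_\gamma\|_{L^4}\le\|X-X'\|_{L^4}$.

\textbf{Step 2: the term $\nabla V$.} We have
\[
\int_\Gamma^{2\Gamma}\nabla V\cdot d\oW=V_{2\Gamma}-V_\Gamma+\int_\Gamma^{2\Gamma}|\Sigma|^2d\gamma .
\]
Each term on the right has $L^2$ norm at most $C\|X-D_\Gamma\|_{L^4}^2$. For the first two, use $V_\gamma\le\E[|X-D_\Gamma|^2\,|\,Y_{[0,\gamma]}]$ for $\gamma\ge\Gamma$. The last is the quadratic variation of $D$, and the Burkholder--Davis--Gundy constants do not depend on the dimension. By It\^o's isometry, $\int_\Gamma^{2\Gamma}\E|\nabla V|^2\le C\cJ(\Gamma)^2/\Gamma^2$.

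\textbf{Step 3: the term $\nabla J$.} Since $J,V\ge0$, It\^o's formula for $J^2$ gives $\int_0^{2\Gamma}\E|\nabla J|^2\le\E J_{2\Gamma}^2$. We have $J\le\log N$, since every atom has mass at least $1/N$.

With $\bar x=\E X$, Jensen's inequality gives $\log Z_\gamma(y)\ge\bar x\cdot y-\gamma R^2/2$. Therefore
\[
0\le J_\gamma\le\E\big[(X-\bar x)\cdot(\gamma X+W_\gamma)\,\big|\,Y_\gamma\big]+\gamma R^2/2,
\]
and $\|J_\gamma\|_{L^2}\le C(R^2\gamma+R\sqrt\gamma)$.

Finally, $\nabla J=-\frac12\mathrm{Cov}(X,|\xi|^2\,|\,Y_\gamma)$. Cauchy--Schwarz and \eqref{eq:fourth} give
\[
\E|\nabla J|^2\le\|V_\gamma\|_{L^2}\,\big\||\xi|^2-d\big\|_{L^4}^2\le Cd^2/\gamma .
\]
These three estimates give $\int_\Gamma^{2\Gamma}\E|\nabla J|^2\le C\cJ(\Gamma)^2$. \qed

\subsection{Proof of Lemma \ref{l:two}}

\textbf{Step 1: elementary tests.}
The output is $\widehat X=\bar D+\zeta$. Here $\bar D=\sum_k(h_k/\gamma_K)D_{\gamma_k}(\widehat Y_k)$ lies in the unit ball and $\zeta\sim\mathcal N(0,I/\gamma_K)$. Taking $\nu=\delta_0$ and $\varphi=\cos$ gives $\cE\ge1-e^{-1/(2\gamma_K)}$. As $\cE\le1/4$, we get $1/\gamma_K\le C\cE$.

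Take $\varphi\in C_b^2(\R)$ equal to the identity on $[-1,1]$. It satisfies $|\varphi(x)-x|\le C(|x|-1)_+^2$. Applying it along any unit vector shows that, for all admissible data,
\begin{equation}\label{eq:mean}
|\E\widehat X-\E X|\le C\cE+C/\gamma_K\le C\cE .
\end{equation}

If $\bar\gamma\ge\gamma_K/4$, the first claim of the lemma is already proved. Otherwise $h_{\bar k}\ge\gamma_K/4$. Take $\nu=\frac12(\delta_r+\delta_{-r})$ with $r^2=1/(1+\bar\gamma)$, so that $D(y)=r\tanh(ry)$. Since $\E|r\widehat Y_{\bar k}|\le2$, we have $\E|D(\widehat Y_{\bar k})|\le r\tanh2$. Thus $\E\bar D^2\le r\E|\bar D|\le(1-c)r^2$, and $\E\widehat X^2\le(1-c/2)r^2+C/\gamma_K$. A test function $\varphi(x)\le x^2$, with equality on $[-1,1]$, gives $r^2\le C\cE$.

\textbf{Step 2: a biased pair.}
Take $\nu=\frac23\delta_r+\frac13\delta_{-r}$ with $r=\Gamma^{-1/2}$. Put $y_k=r\widehat Y_k+\frac12\log2$ and $\theta_k=h_k/\Gamma$. The denoiser is $r\tanh y_k$, and
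\[
y_{k+1}=y_k+\theta_k\tanh y_k+\sqrt{\theta_k}\,\xi_k .
\]
Define the odd function $e_\theta(y)=\E\tanh(y+\theta\tanh y+\sqrt\theta\xi)-\tanh y$. Then
\begin{equation}\label{eq:pair}
\E\widehat X-\E X=r\sum_k(1-\gamma_{k+1}/\gamma_K)\,\E e_{\theta_k}(y_k).
\end{equation}
Let $p=\tanh y$ and $u\sim\mathcal N(0,\theta)$. The addition formula, a Gaussian change of mean and symmetrization in $u$ give
\[
e_\theta(y)=(1-p^2)e^{-\theta p^2/2}\,\E\Big[\frac{\tanh u\,\cosh(pu)\,(\tanh(pu)-p\tanh u)}{1-p^2\tanh^2u}\Big].
\]
This is positive for $y>0$, by strict concavity of $\tanh$ on $\R_+$. Locally uniformly in $y>0$, we have $e_\theta/\theta^2\to p(1-p^2)^2$ as $\theta\to0$ and $e_\theta\to1-p$ as $\theta\to\infty$. Hence $e_\theta\ge c\min\{1,\theta\}^2$ on $I=[y_0/2,\,3y_0/2+1]$.

View a step as the jump $y\mapsto y+\theta_k\tanh y$ followed by Brownian motion for time $\theta_k$. The transition preserves odd functions. By the reflection principle, expectations of odd functions are unchanged if the path is killed at $0$. Thus every term of \eqref{eq:pair} is nonnegative.

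With probability at least $c$, the driving Brownian motion stays in $[-y_0/2,y_0/2]$ up to time $1$. On this event the path survives up to time $1$, and $y_k\in I$ whenever $\gamma_k\le\Gamma$. For these $k$ we get $\E e_{\theta_k}(y_k)\ge c\min\{1,\theta_k\}^2$. The weights in \eqref{eq:pair} are at least $1/2$ for $k<\bar k$, and \eqref{eq:mean} concludes the proof. \qed

\subsection{Proof of Lemma \ref{l:window}}

Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$ and $a=s^{-1/2}$. Give mass $1/2$ to $x_0=ae_0$, and mass $1/(2n)$ to each $x_j=e_j$ with $j\ge1$. This is an empirical measure of $2n$ points, and $1\le|x_i-x_j|^2\le2$ for $i\ne j$. We analyze it on the grid $(t_k)$. Multiplying the output by $r$ gives the output for the data $rx_i$ on the grid $(\gamma_k)$.

Let $P$ be the law of $Y$, and $Q$ the law of the Brownian interpolation of \eqref{eq:ddpm}. The posterior weights $\pi_i$, the mean $D$ and the covariance $\Sigma$ are evaluated along the path. Put
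\[
B_k=\E_Q\pi_0(t_k)-\tfrac12,\qquad v=D-x_0,\qquad F=\pi_0(|\Sigma|^2-v\cdot\Sigma v).
\]
Since $\Sigma\succeq\pi_0vv^\top$, we have $|F|\le|\Sigma|^2$.

\textbf{Step 1: expansion of the bias.} We show that, for $k\le l$,
\begin{equation}\label{eq:expand}
\Big|B_k-\int_0^{t_k}(t^+-t)\E_PF\,dt\Big|\le C\sqrt{h_*}\,\mathcal A,\qquad
\mathcal A:=\int_0^{t_k}(t^+-t)\E_P|\Sigma|^2dt .
\end{equation}
Let $u_t$ be the increment of $D$ since the last grid point. Under $Q$, the process $\oW$ has drift $-u$. By \eqref{eq:filter}, within a step,
\[
d\pi_0=-\pi_0v\cdot d\oW,\qquad du=\Sigma\,d\oW,\qquad d(\pi_0v)=\pi_0(\Sigma-vv^\top)d\oW-\pi_0\Sigma v\,dt .
\]
So $\pi_0$ has $Q$-drift $\pi_0v\cdot u$. This quantity vanishes at the start of each step, and its own $Q$-drift is
\[
\widetilde F=F-2\pi_0u\cdot\Sigma v-\pi_0u\cdot(\Sigma-vv^\top)u .
\]
Therefore $B_k=\E_Q\Xi$, where $\Xi=\int_0^{t_k}(t^+-t)\widetilde F\,dt$.

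Let $\Theta_t$ be the increasing process with $\Theta_0=0$ and derivative $(t^+-t)|\Sigma|^2+|u|^2$, and put $\Theta=\Theta_{t_k}$. As $v$ and $\Sigma$ are bounded,
\[
|\Xi|\le C\Theta,\qquad \Big|\Xi-\int_0^{t_k}(t^+-t)F\,dt\Big|\le C\sqrt{h_*}\,\Theta .
\]
Under $P$, the process $D$ is a martingale in the unit ball. It\^o's isometry gives $\E_P\Theta=2\mathcal A$ and
\begin{equation}\label{eq:bmo}
\E_P[\Theta-\Theta_t\,|\,Y_{[0,t]}]\le Ch_* .
\end{equation}
Hence $\E_P\Theta^2=2\E_P\int(\Theta-\Theta_t)d\Theta_t\le Ch_*\mathcal A$.

The density $\mathcal L=dQ/dP$ solves $d\mathcal L=-\mathcal Lu\cdot d\oW$. Since $u$ is bounded, $\chi=\E_P(\mathcal L_{t_k}-1)^2$ is finite. Integration by parts, \eqref{eq:bmo} and Doob's inequality give
\[
\chi=\E_P\int_0^{t_k}\mathcal L^2|u|^2dt\le2\mathcal A+2\E_P\int_0^{t_k}\sup_{t'\le t}(\mathcal L_{t'}-1)^2\,d\Theta_t\le2\mathcal A+Ch_*\chi .
\]
For small $h_*$, it follows that $\chi\le4\mathcal A\le C$. Then $|\E_Q\Xi-\E_P\Xi|\le C(\chi\,\E_P\Theta^2)^{1/2}\le C\sqrt{h_*}\mathcal A$. This proves \eqref{eq:expand}.

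\textbf{Step 2: sign of the leading term.}
Put $\varrho(t)=s/(s+t)^3$. We construct $\omega\ge0$ such that, for all $t>0$,
\begin{equation}\label{eq:sign}
\E_P|\Sigma|^2\le C(\omega+\varrho),\qquad \E_PF\ge c\,\omega-C\varrho,
\end{equation}
and such that $\omega(t)\ge c/\sqrt s$ for $|t-s|\le\sqrt s$.

For $t>16s$, take $\omega=0$. We have $|\Sigma|^2\le C\sum_{i\ne j}\sqrt{\pi_i\pi_j}$, so \eqref{eq:bhatt} gives $\E_P|\Sigma|^2\le Cne^{-t/8}\le Ce^{-t/16}\le C\varrho(t)$.

Now let $t\le16s$, so that $a^4\le C\varrho(t)$. Put $S_m=\sum_{j\ge1}\pi_j^m$. Direct computation gives
\begin{align*}
|\Sigma|^2&=S_2-2S_3+S_2^2+2a^2\pi_0^2S_2+a^4\pi_0^2(1-\pi_0)^2,\\
v\cdot\Sigma v&=S_3-S_2^2+2a^2\pi_0(1-\pi_0)S_2+a^4\pi_0(1-\pi_0)^3 .
\end{align*}
Let $q=\sum_{j\ge1}\pi_j^2(1-\pi_j)^2$ and $q'=\pi_0\sum_{j\ge1}\pi_j^2(1-\pi_j)(1-2\pi_j)$. Using $\pi_0^2S_2\le q$ and $0\le S_2^2-S_4\le q$, we get
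\begin{equation}\label{eq:qq}
|\Sigma|^2\le4q+a^4,\qquad F\ge q'-2a^2q-a^4 .
\end{equation}

Under Wiener measure $\mathbb W$, the variables
\[
L_0=\tfrac12e^{aY^0_t-a^2t/2},\qquad L_j=\tfrac1{2n}e^{Y_t^j-t/2}\quad(j\ge1)
\]
are independent. Their sum is $Z=dP/d\mathbb W$, and $\pi_i=L_i/Z$. Put $Z_-=Z-L_1$, $\hat z=\log(2nZ_-)$ and $z_0=\log n$. For $z\in\R$, define $p$ by $\log\frac p{1-p}=\sqrt t\,\xi-t/2-z$, with $\xi$ scalar, and set
\[
f(z)=\E[p^2(1-p)],\qquad g(z)=\E[p^2(1-p)(1-2p)] .
\]
Conditioning on all coordinates except $Y^1$ gives
\[
\E_Pq=n\,\E_{\mathbb W}[Z_-f(\hat z)],\qquad \E_Pq'=n\,\E_{\mathbb W}[L_0\,g(\hat z)] .
\]
We have $|g|\le f$ and $|f'|\le2f$. With $\phi_t$ the $\mathcal N(0,t)$ density, the substitution $w=\log\frac{1-p}p$ gives
\[
f(z)=e^{-z/2-t/8}\int\big(2\cosh(w/2)\big)^{-3}\phi_t(w-z)\,dw .
\]
The formula for $g$ has the extra factor $\tanh(w/2)$. The integral is a convolution of even unimodal functions, so $f$ decreases on $\R_+$.

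The ratio $g/f$ is the mean of $\tanh(w/2)$ under the density proportional to $\cosh^{-3}(w/2)\,e^{-w^2/(2t)+zw/t}$. It vanishes at $z=0$ and increases with $z$. At $z=\max\{1,t/32\}$, it is a positive continuous function of $t$ with positive limits at $0$ and $\infty$. Since $z_0\ge\max\{1,t/32\}$, we conclude that $g\ge0$ on $\R_+$ and $g\ge cf$ on $[z_0,\infty)$.

Take $\omega(t)=nf(z_0)$. We have $\hat z-z_0\ge\log(2L_0)$ and $\E_{\mathbb W}(2L_0)^{-2}=e^{3a^2t}\le C$. If $\hat z\ge z_0$, then $f(\hat z)\le f(z_0)$. Otherwise $Z_-\le1/2$ and $f(\hat z)\le(2L_0)^{-2}f(z_0)$. As $\E_{\mathbb W}Z_-\le1$, this gives $\E_Pq\le C\omega$.

The event $\{1\le2L_0\le2,\ \sum_{j\ge2}L_j\le1\}$ has $\mathbb W$-probability at least $c$, by independence, Markov's inequality and $a^2t\le16$. On it, $z_0\le\hat z\le z_0+\log4$, so $L_0g(\hat z)\ge cf(z_0)$. Negative values of $g(\hat z)$ require $2L_0<1/n$, and then $L_0|g(\hat z)|\le n^{-1}(2L_0)^{-2}f(z_0)$. Hence $\E_Pq'\ge(c-C/n)\omega$. For $n_0$ large, \eqref{eq:qq} now gives \eqref{eq:sign}.

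Finally, a Gaussian change of mean gives $\omega(t)=\E[p(1-p)^2]$ with $\log\frac p{1-p}\sim\mathcal N(\frac{t-s}2,t)$. This is at least $c/\sqrt s$ when $|t-s|\le\sqrt s$.

\textbf{Step 3: later steps, of any length, preserve the bias.}
Put $\lambda=1-\beta$ and
\[
O_i=\sum_{j\ne i}(\pi_j/\pi_i)^\lambda,\qquad U_i=\min\{1,4O_i/\beta\}.
\]
Then $1-\pi_i\le U_i$. Under $Q$, a step of length $h$ multiplies $(\pi_j/\pi_i)^\lambda$, in conditional expectation, by
\[
\exp\Big(\lambda h\Big[(x_j-x_i)\cdot(D-x_i)-\frac\beta2|x_j-x_i|^2\Big]\Big)\le\exp\big(\lambda h\,[2(1-\pi_i)-\beta/2]\big).
\]
If $U_i<1$, then $1-\pi_i\le O_i<\beta/4$ and this factor is at most $1$. So each $U_i$ is a $Q$-supermartingale along the whole grid. For $k\ge l$, both $\pi_0(t_l)$ and $\E_Q[\pi_0(t_k)|Y_{t_l}]$ therefore lie in $[0,1]$ within $U_i(t_l)$ of $\mathbf 1_{i=0}$. With $U=\min_iU_i(t_l)$, we get $|B_k-B_l|\le\E_QU$.

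We bound $U$ under $P$ at $t=t_l$, where $\log n\le(\lambda-\beta)t/2$. Given $X=x_0$,
\[
\E\,O_0\le n^\beta e^{-\lambda\beta t/2}\le e^{-\beta^2t/2}.
\]
Given $X=x_i$ with $i\ge1$,
\[
\E[O_ie^{\lambda W_t^i}]\le2ne^{-\lambda t/2}\le2e^{-\beta t/2},\qquad \mathbb P(W_t^i<-\beta t/4)\le e^{-\beta^2t/32}.
\]
Hence $\E_PU\le C\beta^{-1}e^{-\beta^2t/32}$. Since $\chi\le C$ and $U\le1$, Cauchy--Schwarz gives $\E_QU\le C\beta^{-1}e^{-\beta^2t_l/64}$.

\textbf{Step 4: conclusion.}
Put $\Omega=\int_0^{t_l}(t^+-t)\omega\,dt$ and $\mathcal R=\int_0^{t_l}(t^+-t)\varrho\,dt$. Choose $h_*$ small in terms of the constants in \eqref{eq:sign}. Steps 1--3 give
\[
B_k\ge-C\mathcal R\quad(k<l),\qquad B_k\ge c\,\Omega-C\mathcal R-\E_QU\quad(k\ge l).
\]
For the data $rx_i$, the bias of the output in the direction $e_0$ is $ra\sum_k(h_k/\gamma_K)B_k$. The indices $k\ge l$ carry weight at least $1/2$, since $l\le\bar k$. By \eqref{eq:mean},
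\[
ra\,\Omega\le C\cE+Cra\,\mathcal R+C\E_QU .
\]
Lemma \ref{l:two} with $\Gamma=2^js/r^2$, $j\ge0$, gives
\[
\sum_{k<l:\ t_k\le2^js}(t_{k+1}-t_k)^2\le C\cE(2^js)^{5/2}/r .
\]
Therefore $\mathcal R\le C\sum_{j\ge0}s^{-2}2^{-3j}\,\cE(2^js)^{5/2}/r\le C\cE/(ra)$. It remains to use $a\,\omega(t)\ge c/s$ for $|t-s|\le\sqrt s$. \qed

\end{document}
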